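# The optimal regularizer for learning rotations

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the best way to regularize the online learning of a rotation of $\mathbb R^n$, for every $n$. The least range of a regularizer is exactly $\kappa_n/2$, where $\kappa_n=(n+2)(1-1/n)^2$. On the spectral ball of radius $1-1/n$, all optimal regularizers have the same conjugate: half the squared Frobenius norm plus a fixed multiple of the determinant. We give a closed-form algorithm with regret at most $\sqrt{\kappa_nT}$ that takes $O(n^2)$ time per trial. When the adversary chooses the number of trials subject to a mean of $T$, we show that this is the minimax regret up to an additive term that tends to zero. These results answer a question about regularization raised by Kotłowski and Warmuth in COLT 2011.

**Keywords** Rotations · Online learning · Minimax regret · Regularization · Rank-one convexity

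## 1 Introduction

Estimating a rotation from pairs of directions is a basic task in attitude control, robotics and vision. Its batch version is Wahba's problem, which is solved by one singular value decomposition. Smith and Warmuth (2008) asked for an online algorithm with small regret.

Hazan et al. (2016) supplied one. Their algorithm is gradient descent with "lazy projections". It takes $O(n^2)$ time per trial and has regret $\sqrt{nT}$ in $T$ trials, and they proved a lower bound of about $\sqrt{(n-1)T/2}$. Later work obtained bounds that adapt to the loss of the best rotation (Nie 2015) and to the spectrum of the gradients (Jiang et al. 2026).

These algorithms compete with all matrices of spectral norm at most one, so they make no use of the fact that the comparator is a rotation. Hazan et al. point this out and ask how uncertainty over rotations should be maintained. Kotłowski and Warmuth (2011) posed the choice of the most suitable regularization as an open problem, and proposed to find it by minimax analysis. They solved the case $n=2$, where the minimax regret is $\sqrt T$. In that dimension the convex hull of the rotations is a disk. In general it is a spectrahedron whose smallest description has exponential size (Saunderson et al. 2015). General results on optimal regularizers (Srebro et al. 2011; Gatmiry et al. 2024) do not settle the question, because they hold up to constant factors.

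In this paper we answer the question in every dimension. Let
$$\kappa_n=(n+2)\Big(1-\frac1n\Big)^2=n-\frac{3n-2}{n^2}.$$

1. A closed-form algorithm has regret at most $\frac{\kappa_n}{2\eta}+\frac{\eta T}2$ at all times $T$ and takes $O(n^2)$ time per trial. Tuning the learning rate $\eta$ gives $\sqrt{\kappa_nT}$ (Theorem 1).
2. If the adversary chooses the length of the game subject to a mean of $T$, then the minimax regret over all algorithms lies between $\sqrt{\kappa_nT}-n^{3/2}/\sqrt T$ and $\sqrt{\kappa_nT}$ (Theorem 2).
3. The least range of a regularizer for rotations is $\kappa_n/2$. Every regularizer that attains it adds the same determinant term to the squared Frobenius norm (Theorem 3).

For $n=2$ we recover $\sqrt T$, and for $n=3$ the value is $\frac23\sqrt{5T}$. For large $n$ the results show that gradient descent misses the optimal constant by only about $3/n$ under the square root. The lower bound uses a game of random length. When the length is fixed in advance and $n\ge3$, we claim $\sqrt{\kappa_nT}$ only as an upper bound.

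### 1.1 Technical contributions

Each example changes the sum of the gradients by a matrix of rank one, and the determinant is affine along rank-one lines. A multiple of the determinant can therefore be added to the potential of gradient descent without increasing the second-order term in the analysis. The added term distinguishes rotations from the other orthogonal matrices.

A fixed multiple works only in a bounded region, since the determinant has degree $n$. Our main idea is to divide it by a power of a running maximum, which we call the *level*. Each increase of the level is paid for by a linear term read off from a QR factorization. The inequality between the arithmetic and geometric means (AM–GM) shows that the payment always suffices.

The resulting potential is not convex, and its gradient need not be a mixture of rotations. We show that lazy projections require neither property.

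### 1.2 Outline of paper

Section 2 defines the game and gives two facts about the offline problem. Section 3 contains the algorithm, its analysis and the matching lower bound. Section 4 characterizes the optimal regularizers, and Sect. 5 lists open problems. Two auxiliary lemmas are proved in the appendices.

### 1.3 Historical note

Lazy projections are due to Hazan et al. (2016). The correspondence between martingale inequalities, potentials and regularizers goes back to Pisier (1975) and Burkholder (1984). It was developed for online learning by Srebro et al. (2011) and Foster et al. (2018). Harvey et al. (2020) used an adversary with a stopping time to obtain an exact constant for two experts.

The use of determinants to build functions that are convex along rank-one lines is standard in the calculus of variations (Dacorogna 2008). The nearest relatives of our potential are the functions of Šverák (1990) and Iwaniec (2002). The running maximum is in the spirit of pathwise proofs of Doob's inequalities (Acciaio et al. 2013). The second phase of our adversary is a discrete staircase laminate, a type of construction introduced by Faraco (2003).

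## 2 Preliminaries and problem statement

### 2.1 Notation

Fix $n\ge2$. Vectors lie in $\mathbb R^n$, and matrices are real and $n\times n$. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The Frobenius, spectral and trace norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_{\rm tr}$, and $\|x\|$ is the Euclidean norm. The orthogonal matrices of determinant $1$ and $-1$ form the sets $\mathcal{SO}(n)$ and $\mathcal O^-(n)$.

Throughout the paper,
$$a=1-\frac1n,\qquad \kappa_n=(n+2)a^2,\qquad \mathcal B=\{W:\|W\|_2\le a\},$$
and
$$\Phi_0(W)=\frac{\kappa_n}2+\frac12\|W\|_F^2+\frac{\det W}{(n-1)a^{n-2}}.\tag{1}$$
Since $a/(n-1)=1/n$ and $(n+1)a=n-1/n$, we have
$$\Phi_0(aR)=na\quad(R\in\mathcal{SO}(n)),\qquad \Phi_0(aQ)=na-\frac{2a}n\quad(Q\in\mathcal O^-(n)).\tag{2}$$

### 2.2 The online problem

In trial $t$ the learner sees a unit vector $x_t$ and predicts a random unit vector $\hat y_t$ with mean $p_t$. It then sees a unit vector $y_t$ and pays
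$$\mathrm E\big[\tfrac12\|\hat y_t-y_t\|^2\big]=1-y_t^\top p_t.$$
Every $p$ in the unit ball is a possible mean: write $p=\|p\|u$ with $\|u\|=1$, and predict $\pm u$ with probability $(1\pm\|p\|)/2$. We therefore describe algorithms by their vectors $p_t$.

The regret against a rotation $R$ is
$$\mathrm{Regret}_T(R)=\sum_{t=1}^Ty_t^\top(Rx_t-p_t),$$
and $\mathrm{Regret}_T$ is its maximum over $R\in\mathcal{SO}(n)$.

An *adversary* is a probability distribution on finite sequences of examples. Let $\tau$ denote the length of the sequence. The minimax regret at mean length $T$ is
$$V_n(T)=\inf_{\text{algorithm}}\ \sup_{\text{adversary}:\ \mathrm E[\tau]\le T}\ \mathrm E[\mathrm{Regret}_\tau].$$
The algorithm may depend on $T$, but it is not told $\tau$. Our upper bound holds for every individual sequence, so it also covers adaptive adversaries.

### 2.3 The offline problem

Define
$$\omega(W)=\max_{R\in\mathcal{SO}(n)}\langle R,W\rangle,\qquad \omega^-(W)=\max_{Q\in\mathcal O^-(n)}\langle Q,W\rangle.$$
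With $S_T=\sum_{t\le T}y_tx_t^\top$, we have
$$\mathrm{Regret}_T=\omega(S_T)-\sum_{t=1}^Ty_t^\top p_t.\tag{3}$$

**Lemma 1** (Hazan et al. 2016, Lemma 2) *If $W$ has singular values $\sigma_1\ge\dots\ge\sigma_n$, then*
$$\omega(W)=\sum_{i<n}\sigma_i+\operatorname{sgn}(\det W)\,\sigma_n\ \ge\ 0.$$

Multiplying $W$ by a fixed element of $\mathcal O^-(n)$ gives $\omega^-(W)=\sum_{i<n}\sigma_i-\operatorname{sgn}(\det W)\sigma_n$.

For a given Frobenius norm and determinant, both values are largest when the top $n-1$ singular values are equal. This is the content of the next lemma, which is proved in Appendix 1.

**Lemma 2** *For every $W$ there are real numbers $r\ge|m|$ such that*
$$\|W\|_F^2=(n-1)r^2+m^2,\qquad \det W=r^{n-1}m,$$
$$\omega(W)\le(n-1)r+m,\qquad \omega^-(W)\le(n-1)r-m.$$

## 3 The algorithm and main theorems

### 3.1 The algorithm

A *state* is a triple $(W,s,A)$, where $W$ and $A$ are matrices and $s$ is a number called the level. It must satisfy
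$$s\ge a,\qquad s^n\ge-\det W,\qquad A\in(s-a)\operatorname{conv}\mathcal O^-(n).\tag{4}$$
To a state we assign the value
$$\Phi(W,s,A)=\frac{\kappa_n}2+\frac12\|W\|_F^2+\frac{\det W}{(n-1)s^{n-2}}+\frac{n-2}2(s^2-a^2)-\frac{n-2}{n-1}\langle A,W\rangle.\tag{5}$$
If $W\in\mathcal B$, then $(W,a,0)$ is a state and its value is $\Phi_0(W)$.

In a trial with instance $x$, the algorithm changes $W$ only by a matrix of the form $vx^\top$. The following lemma describes all such changes at once.

**Lemma 3** *Given $W$ and a unit vector $x$, there are $Q\in\mathcal O^-(n)$ and $\gamma\ge0$ with the following property. For every $V=W+vx^\top$, the number $w=(Qx)^\top Vx$ satisfies*
$$\det V=-\gamma^{n-1}w,\qquad \langle Q,V\rangle\ge(n-1)\gamma+w.\tag{6}$$
*The pair $(Q,\gamma)$ can be computed in $O(n^2)$ time from a QR factorization of $W$.*

*Proof* Let $P$ be a Householder reflection, or the identity, with $Pe_n=x$. Factor $WP=UB$ with $U$ orthogonal and $B$ upper triangular. By changing the signs of columns of $U$ and of the corresponding rows of $B$, we may assume that $B_{ii}\ge0$ for $i<n$ and that $\det U=-\det P$. Put
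$$Q=UP^\top,\qquad \gamma=\Big(\prod_{i<n}B_{ii}\Big)^{1/(n-1)}.$$
The matrix $U^\top VP=B+U^\top ve_n^\top$ is upper triangular. Since $Qx=Ue_n$, its diagonal is $(B_{11},\dots,B_{n-1,n-1},w)$. Its determinant is $-\det V$ and its trace is $\langle Q,V\rangle$. Now (6) follows from AM–GM.

Finally, $WP-W$ has rank at most one. A QR factorization can be updated after a rank-one change in $O(n^2)$ time (Golub and Van Loan 2013, Sect. 6.5). □

---

**Algorithm 1** Determinant GD

Parameters: $\eta>0$ and $W_0\in\mathcal B$. Set $s_0=a$ and $A_0=0$. For $t=1,2,\dots$:

1. Receive $x_t$. Apply Lemma 3 to $W_{t-1}$ and $x_t$ to get $Q_t$ and $\gamma_t$.
2. Raise the level: $\tilde s_t=\max\{s_{t-1},\gamma_t\}$ and $\tilde A_t=A_{t-1}+(\tilde s_t-s_{t-1})Q_t$.
3. Compute
$$z_t=\Big(W_{t-1}-\frac{n-2}{n-1}\tilde A_t-\frac{\gamma_t^{\,n-1}}{(n-1)\tilde s_t^{\,n-2}}\,Q_t\Big)x_t.$$
4. Predict with mean $p_t=z_t/\max\{1,\|z_t\|\}$, and receive $y_t$.
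5. Update $W_t=W_{t-1}+(p_t-z_t+\eta y_t)\,x_t^\top$.
6. Raise the level: let $s_t$ be the least $s\ge\tilde s_t$ with $s^n\ge-\det W_t$, and set $A_t=\tilde A_t+(s_t-\tilde s_t)Q_t$.

---

If Step 3 is replaced by $z_t=W_{t-1}x_t$, the result is the Lazy Projection GD algorithm of Hazan et al. (2016).

We maintain a QR factorization of $W_t$ under the rank-one update of Step 5, and we obtain $\det W_t$ from (6). A trial then takes $O(n^2)$ operations, counting the extraction of a root as one operation.

### 3.2 Analysis and upper bound

We need two properties of $\Phi$. The first is that it dominates the offline value.

**Lemma 4** *Every state satisfies $\Phi(W,s,A)\ge\omega(W)$.*

*Proof* This is clear for $W=0$. Otherwise take $r>0$ and $m$ from Lemma 2. By (4),
$$\langle A,W\rangle\le(s-a)\,\omega^-(W)\le(s-a)\big((n-1)r-m\big).$$
Hence $\Phi(W,s,A)-\omega(W)\ge F(s)$, where
$$\begin{aligned}F(u)={}&\frac{\kappa_n+(n-1)r^2+m^2}2+\frac{r^{n-1}m}{(n-1)u^{n-2}}+\frac{n-2}2(u^2-a^2)\\&-\frac{n-2}{n-1}(u-a)\big((n-1)r-m\big)-(n-1)r-m.\end{aligned}$$
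Its derivatives are
$$F'(u)=\frac{n-2}{n-1}\Big((n-1)(u-r)+m-\frac{mr^{n-1}}{u^{n-1}}\Big),\qquad F''(u)=(n-2)\Big(1+\frac{\det W}{u^n}\Big).$$
So $F$ is convex on the half-line $\{u>0:u^n\ge-\det W\}$, which contains both $s$ and $r$. Since $F'(r)=0$ and $s\ge a$, it follows that $F(s)\ge F(\max\{r,a\})$.

*Case $r\ge a$.* Expanding, and using $n-1=na$, gives
$$2F(r)=r^2+2rm+m^2-4ar-4am+\kappa_n-(n-2)a^2=(r+m-2a)^2\ge0.$$

*Case $r<a$.* Here $F(a)=G(r,\dots,r,m)$, where $G(\lambda)=\Phi_0(\operatorname{diag}\lambda)-\sum_i\lambda_i$. On the cube $[-a,a]^n$,
$$\frac{\partial G}{\partial\lambda_i}=\lambda_i+\frac{\prod_{j\ne i}\lambda_j}{(n-1)a^{n-2}}-1\le a+\frac a{n-1}-1=0.$$
Therefore $F(a)\ge G(a,\dots,a)$, which is zero by (2). □

The second property is that, under rank-one changes, $\Phi$ obeys the same quadratic upper bound as $\frac12\|W\|_F^2$.

**Lemma 5** *Let $(W,s,A)$ be a state and let $x$ be a unit vector. Compute $Q,\gamma,\tilde s,\tilde A,z$ as in Steps 1–3. For an arbitrary vector $v$, put $W'=W+vx^\top$ and compute $s',A'$ from $W'$ as in Step 6. Then $(W',s',A')$ is a state, and*
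$$\Phi(W',s',A')\le\Phi(W,s,A)+z^\top v+\tfrac12\|v\|^2.\tag{7}$$

*Proof* We have $A'=A+(s'-s)Q$ with $s'\ge s$, so the conditions (4) hold for the new triple.

We first compute the effect of raising the level. Suppose that $\gamma>0$. Let $V$ be $W$ or $W'$, and let $w$ be as in Lemma 3. Then
$$\frac{d}{du}\Phi\big(V,u,A+(u-s)Q\big)=-\frac{n-2}{n-1}\,\ell(u),\qquad \ell(u)=\langle Q,V\rangle+\frac{\det V}{u^{n-1}}-(n-1)u.$$
By (6),
$$\begin{aligned}\ell(u)&\ge(n-1)(\gamma-u)+w\Big(1-\frac{\gamma^{n-1}}{u^{n-1}}\Big)\\&=\Big[(n-1)\gamma+\frac{u^n}{\gamma^{n-1}}-nu\Big]+\frac{-\det V-u^n}{\gamma^{n-1}}\Big(1-\frac{\gamma^{n-1}}{u^{n-1}}\Big).\end{aligned}\tag{8}$$
The square bracket is nonnegative by AM–GM. So raising the level does not increase $\Phi$ as long as the two factors of the last term have the same sign.

We now pass from $(W,s,A)$ to $(W',s',A')$ in three moves.

*The first raise.* If $\tilde s>s$, then $\gamma=\tilde s>0$. For $u\in[s,\tilde s]$ we have $u\le\gamma$ and $-\det W\le s^n\le u^n$. With $V=W$, both factors in (8) are nonpositive. Hence $\Phi(W,\tilde s,\tilde A)\le\Phi(W,s,A)$.

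*The change of matrix.* By (6), $\det W'-\det W=-\gamma^{n-1}(Qx)^\top v$. Substituting into (5) and using the definition of $z$ gives
$$\Phi(W',\tilde s,\tilde A)=\Phi(W,\tilde s,\tilde A)+z^\top v+\tfrac12\|v\|^2.$$

*The second raise.* If $s'>\tilde s$, then $-\det W'=(s')^n>0$, and so $\gamma>0$ by (6). For $u\in[\tilde s,s']$ we have $u\ge\gamma$ and $-\det W'\ge u^n$. With $V=W'$, both factors in (8) are nonnegative. Hence $\Phi(W',s',A')\le\Phi(W',\tilde s,\tilde A)$.

Together the three moves give (7). □

**Theorem 1** *For every $T$, every sequence of $T$ examples and every rotation $R$, Algorithm 1 satisfies*
$$\mathrm{Regret}_T(R)\le\frac{\Phi_0(W_0)-\langle R,W_0\rangle}\eta+\frac{\eta T}2.$$
*In particular, for $W_0=0$,*
$$\mathrm{Regret}_T\le\frac{\kappa_n}{2\eta}+\frac{\eta T}2,\tag{9}$$
*and the right side equals $\sqrt{\kappa_nT}$ when $\eta=\sqrt{\kappa_n/T}$.*

*Proof* Put $d_t=z_t-p_t$ and $v_t=\eta y_t-d_t$, so that $W_t=W_{t-1}+v_tx_t^\top$. We claim that
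$$\tfrac12\big(\|z_t\|^2-\|p_t\|^2\big)\ge\|d_t\|.$$
If $\|z_t\|\le1$, both sides vanish. Otherwise the claim reads $\frac12(\|z_t\|^2-1)\ge\|z_t\|-1$, which is true.

By Lemma 5, the increase of $\Phi$ in trial $t$ is at most
$$z_t^\top v_t+\tfrac12\|v_t\|^2=\tfrac12\|p_t+\eta y_t\|^2-\tfrac12\|z_t\|^2\le\eta\,y_t^\top p_t+\frac{\eta^2}2-\|d_t\|.$$
Sum over the trials and apply Lemma 4 to the last state:
$$\langle R,W_T\rangle\le\Phi_0(W_0)+\eta\sum_ty_t^\top p_t+\frac{\eta^2T}2-\sum_t\|d_t\|.$$
On the other hand, $\|Rx_t\|=1$ implies
$$\langle R,W_T\rangle=\langle R,W_0\rangle+\sum_tv_t^\top Rx_t\ge\langle R,W_0\rangle+\eta\sum_ty_t^\top Rx_t-\sum_t\|d_t\|.$$
Comparing the two displays and dividing by $\eta$ completes the proof. □

The matrix $W_0$ can express a prior guess $R_0\in\mathcal{SO}(n)$. By (2), the choice $W_0=aR_0$ gives
$$\mathrm{Regret}_T(R)\le\Big(1-\frac1n\Big)\frac{\|R-R_0\|_F^2}{2\eta}+\frac{\eta T}2.$$

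### 3.3 A matching lower bound

**Theorem 2** *For all $n\ge2$ and $T\ge n+3$,*
$$\sqrt{\kappa_nT}-\frac{n^{3/2}}{\sqrt T}\ \le\ V_n(T)\ \le\ \sqrt{\kappa_nT}.$$

*Proof* For the upper bound, take $\eta=\sqrt{\kappa_n/T}$, apply (9) at time $\tau$ and take expectations.

For the lower bound, say that the adversary *plays coordinate $i$* if it sets $x_t=e_i$ and chooses $y_t=\pm e_i$ by a fresh fair coin. If it only makes such moves, then $S_t=\operatorname{diag}(X_1,\dots,X_n)$, and the entry being played performs a simple random walk. Recall that such a walk, started at $0$, first hits $\{b,-c\}$ after $bc$ steps on average, and does so at $b$ with probability $c/(b+c)$.

Fix an integer $K\ge1$. The adversary has two phases.

*Phase 1.* For $i=1,\dots,n$, play coordinate $i$ until $|X_i|=K$. Let $\epsilon_i$ be the resulting sign of $X_i$. If $\prod_i\epsilon_i=1$, stop. Otherwise go to Phase 2.

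*Phase 2.* In stage $j=0,1,2,\dots$, put $i=(j\bmod n)+1$. Play coordinate $i$ until $\epsilon_iX_i$ has risen by $1$ or fallen by $2K$ since the stage began. After a rise, go to the next stage. After a fall, stop.

*The length of the game.* Phase 1 takes $nK^2$ trials on average, and Phase 2 is entered with probability $\frac12$. Given that it is entered, let $J$ be the index of its last stage. Then $\Pr(J\ge j)=q^j$ with $q=2K/(2K+1)$, so $\mathrm E[J]=2K$. Each stage that is started lasts $2K$ trials on average. Thus Phase 2 has mean length $2K(2K+1)$, and
$$\mathrm E[\tau]=T_K:=(n+2)K^2+K.$$

*The learner.* The coin of trial $t$ is independent of $x_t$, $p_t$ and the event $\{\tau\ge t\}$. Since $\mathrm E[\tau]$ is finite, $\mathrm E[\sum_{t\le\tau}y_t^\top p_t]=0$. By (3), every algorithm has expected regret $\mathrm E[\omega(S_\tau)]$.

*The comparator.* If the game stops after Phase 1, then $\operatorname{diag}(\epsilon)$ is a rotation and $\omega(S_\tau)=nK$.

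Suppose that it stops in Phase 2. Then $\sum_i\epsilon_iX_i=nK+J-2K$, and the coordinate played last has $\epsilon_iX_i=\lfloor J/n\rfloor-K$. Changing the sign of that entry of $\operatorname{diag}(\epsilon)$ gives a rotation, so
$$\omega(S_\tau)\ge nK+J-2\lfloor J/n\rfloor.\tag{10}$$
Put $\xi=(n-1)/(4K)$. The binomial theorem gives $(1+\frac1{2K})^n-1\ge\frac n{2K}(1+\xi)$. Since $1/(1+\xi)\le1-\xi+\xi^2$,
$$\mathrm E\lfloor J/n\rfloor=\sum_{k\ge1}q^{nk}=\frac1{(1+\frac1{2K})^n-1}\le\frac{2K}n-\frac a2+\frac{a(n-1)}{8K}.$$
Averaging over the two ways in which the game can end, and using $n+1-2/n=a(n+2)$, we get
$$\mathrm E[\omega(S_\tau)]\ge(n+1)K-\mathrm E\lfloor J/n\rfloor\ge a\Big((n+2)K+\frac12-\frac{n-1}{8K}\Big).\tag{11}$$

*The choice of $K$.* Since $T\ge T_1$, there is a $K$ with $T_K\le T<T_{K+1}$. Let the adversary pick its parameter at random from $\{K,K+1\}$ so that $\mathrm E[\tau]=T$, and let $\bar K$ be the mean of the parameter. Its variance is at most $\frac14$, so
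$$(n+2)T\le\Big((n+2)\bar K+\frac12\Big)^2+\frac{(n+2)^2}4.$$
Taking square roots and multiplying by $a$ gives
$$\sqrt{\kappa_nT}\le a\Big((n+2)\bar K+\frac12+\frac{n+2}{8K}\Big).$$
By (11), the expected regret is therefore at least
$$\sqrt{\kappa_nT}-\frac{a(2n+1)}{8K}\ge\sqrt{\kappa_nT}-\frac n{4K}.$$
Finally, $T<(n+3)(K+1)^2\le10nK^2$, and hence $n/(4K)\le n^{3/2}/\sqrt T$. □

**Corollary 1** *Suppose that for every $\eta>0$ some algorithm has regret at most $\frac c{2\eta}+\frac{\eta T}2$ on all sequences of all lengths $T$. Then $c\ge\kappa_n$.*

*Proof* The assumption gives $V_n(T)\le\sqrt{cT}$. Let $T\to\infty$ in Theorem 2. □

The lower bound uses only diagonal rotations, that is, sign vectors of even parity. Up to the vanishing error term, learning an arbitrary rotation is thus no harder than predicting $n$ bits that satisfy one parity check.

If all orthogonal matrices are allowed as comparators, then Phase 1 alone forces regret $nK$ at mean length $nK^2$. This matches the bound $\sqrt{nT}$ of gradient descent. The difference $n-\kappa_n=(3n-2)/n^2$ therefore measures exactly what the learner gains from knowing that the determinant is one.

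## 4 The optimal regularizer

A function $f$ is *1-strongly convex* in a norm if, for all $X,Y$ in its domain and all $\theta\in[0,1]$,
$$\theta f(X)+(1-\theta)f(Y)-f(\theta X+(1-\theta)Y)\ge\tfrac12\theta(1-\theta)\|X-Y\|^2.$$
It is *1-smooth* if it is finite everywhere and the reverse inequality holds. A closed proper convex function is 1-strongly convex in a norm if and only if its conjugate is 1-smooth in the dual norm (Zălinescu 2002, Sect. 3.5).

The gradients $y_tx_t^\top$ range over the extreme points of the trace norm ball. The norm in which a regularizer has to be strongly convex is therefore the spectral norm.

Let $\mathcal K=\operatorname{conv}\mathcal{SO}(n)$. A *regularizer* is a bounded, lower semicontinuous function $\Psi$ on $\mathcal K$ that has minimum zero and is 1-strongly convex in the spectral norm. Its *range* is $\Delta=\sup\Psi$, and its conjugate is
$$\Psi^*(W)=\max_{M\in\mathcal K}\big(\langle M,W\rangle-\Psi(M)\big).$$
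Follow the Regularized Leader predicts with a random rotation of mean $\nabla\Psi^*(\eta S_{t-1})$, and its regret is at most $\Delta/\eta+\eta T/2$ (Shalev-Shwartz 2012). An optimal regularizer is one of least range. The regularizer $\frac12\|M\|_F^2$ has range $n/2$.

**Theorem 3** *The least range of a regularizer is $\kappa_n/2$, and it is attained. Every regularizer of this range satisfies*
$$\Psi^*(W)=\frac12\|W\|_F^2+\frac{\det W}{(n-1)a^{n-2}}\qquad\text{whenever }\|W\|_2\le1-\frac1n.$$

For the proof, call $U:\mathbb R^{n\times n}\to\mathbb R$ a *potential* if $U\ge\omega$ and $U-\frac12\|\cdot\|_F^2$ is concave on every line with a rank-one direction. A potential satisfies
$$\tfrac12U(W+H)+\tfrac12U(W-H)\le U(W)+\tfrac12\|H\|_F^2\qquad(\operatorname{rank}H\le1).\tag{12}$$

**Lemma 6**

(a) *There is a potential $\bar\Phi$ with $\bar\Phi\le\Phi_0$ on $\mathcal B$.*

(b) *Every potential $U$ satisfies $U\ge\Phi_0$ on $\mathcal B$.*

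(c) *If moreover $U(0)=\kappa_n/2$, then $U=\Phi_0$ on $\mathcal B$.*

*Proof* (a) Let $\bar\Phi(W)$ be the infimum of $\Phi(W,s,A)$ over all $(s,A)$ that satisfy (4). Then $\bar\Phi\ge\omega$ by Lemma 4, and $\bar\Phi\le\Phi_0$ on $\mathcal B$.

Fix a state $(W,s,A)$ and a unit vector $x$. The vector $z$ in Lemma 5 does not depend on $v$. So for a random vector $v$ that takes two values and has mean zero,
$$\mathrm E\big[\bar\Phi(W+vx^\top)\big]\le\Phi(W,s,A)+\tfrac12\mathrm E\|v\|^2.$$
Take the infimum over $(s,A)$. Since $\mathrm E\|W+vx^\top\|_F^2=\|W\|_F^2+\mathrm E\|v\|^2$, the result is the required concavity.

(b) Every $W\in\mathcal B$ equals $R_1\operatorname{diag}(\lambda)R_2$ for some rotations $R_1,R_2$ and some $\lambda\in[-a,a]^n$. The substitution $W\mapsto R_1WR_2$ preserves $\Phi_0$ and takes potentials to potentials. It is therefore enough to show that
$$D(\lambda)=U(\operatorname{diag}\lambda)-\Phi_0(\operatorname{diag}\lambda)$$
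is nonnegative on the cube. This function is concave in each coordinate, so we only need to check the vertices $a\epsilon$ with $\epsilon\in\{\pm1\}^n$.

If $\prod_i\epsilon_i=1$, then at this vertex $U\ge\omega=na=\Phi_0$, by (2).

If $\prod_i\epsilon_i=-1$, put $\eta=a/K$ and run Phase 2 of the adversary from $S_0=K\operatorname{diag}(\epsilon)$. Let $\tau$ be its length. By (12), the process $U(\eta S_t)-\eta^2t/2$, stopped at $\tau$, is a supermartingale. Since $U\ge\omega\ge0$, Fatou's lemma and (10) give
$$\begin{aligned}U(a\operatorname{diag}\epsilon)&\ge\eta\,\mathrm E[\omega(S_\tau)]-\frac{\eta^2}2\mathrm E[\tau]\\&\ge\eta\Big(nK+2K-\frac{4K}n\Big)-\eta^2K(2K+1).\end{aligned}$$
As $K\to\infty$, the last expression tends to $a(n+2-4/n)-2a^2=na-2a/n$. By (2), this is the value of $\Phi_0$ at the vertex.

(c) Now $D\ge0$ on the cube and $D(0)=0$. A nonnegative concave function on $[-a,a]$ that vanishes at $0$ vanishes identically. Applying this to one coordinate after another shows that $D=0$. □

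The potential $\bar\Phi$ need not be convex. The following lemma, proved in Appendix 2, replaces it by one that is.

**Lemma 7** *For every potential $\bar U$ there is a convex function $U$ with $\omega\le U\le\bar U$ that is 1-smooth in the trace norm.*

*Proof of Theorem 3* Let $\Psi$ be a regularizer of range $\Delta$, and put $U=\Psi^*+\Delta$. Then $U\ge\omega$ and $U(0)=\Delta$. Also, $U$ is 1-smooth in the trace norm, which equals the Frobenius norm on matrices of rank one. So $U$ is a potential. Lemma 6(b) gives $\Delta\ge\kappa_n/2$. In the case of equality, Lemma 6(c) gives the formula for $\Psi^*$.

For existence, apply Lemma 7 to $\bar\Phi$. The conjugate $U^*$ of the resulting function is closed and 1-strongly convex in the spectral norm. For $M\in\mathcal K$,
$$-\frac{\kappa_n}2\le-U(0)\le U^*(M)\le\sup_W\big(\langle M,W\rangle-\omega(W)\big)=0.$$
Restricting $U^*$ to $\mathcal K$ and subtracting its minimum gives a regularizer of range at most $\kappa_n/2$. □

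Theorem 3 prescribes how to maintain uncertainty over rotations. Whenever $W=\eta S_{t-1}$ lies in $\mathcal B$, every optimal regularizer predicts with a mixture of rotations whose mean is
$$W+\frac{\operatorname{cof}W}{(n-1)a^{n-2}},$$
where $\operatorname{cof}W$ is the cofactor matrix. In three dimensions this is $W+\frac34\operatorname{cof}W$. The formula sends $0$ to $0$ and $aR$ to $R$, so it covers the whole passage from complete uncertainty to certainty about any rotation $R$.

These mixtures do not depend on $x_t$. Hence Theorem 2 remains true if the learner must commit to a random rotation before seeing the instance.

Lemma 6 also has a meaning in nonlinear elasticity. A function is *rank-one convex* if it is convex on every line with a rank-one direction. The *rank-one convex envelope* of a function is its largest rank-one convex minorant.

**Corollary 2** *On $\mathcal B$, the rank-one convex envelope of the squared Frobenius distance to $\mathcal{SO}(n)$ equals*
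$$\frac{3n-2}{n^2}-\frac{2\det W}{(n-1)a^{n-2}}.$$

*Proof* The squared distance is $\|W\|_F^2-2\omega(W)+n$. So $f$ is a rank-one convex minorant of it exactly when $\frac12(\|W\|_F^2+n-f(W))$ is a potential. Apply parts (a) and (b) of Lemma 6. □

For $n=2$ this agrees with the known planar envelope (see Martin et al. 2025). For $n=3$ it gives $\frac79-\frac32\det W$ whenever $\|W\|_2\le\frac23$.

## 5 Conclusions

One constant, $\kappa_n=(n+2)(1-1/n)^2$, governs both the best regularizer for rotations and the minimax regret at a given mean length. It is attained by correcting gradient descent with a determinant, and the correction keeps the running time at $O(n^2)$ per trial.

We have not determined the minimax regret for $n\ge3$ when the number of trials is fixed in advance. Our adversary ends the game at moments that depend on its coins, and we expect that a fixed length lowers the value.

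The least potential is identified here only on $\mathcal B$. A formula on all matrices would give the whole envelope in Corollary 2, and would tell the learner how to take full advantage of an adversary that has played suboptimally.

Finally, our analysis uses the sign of a real determinant. For the special unitary group the determinant has a phase, and we do not know the analogue of $\kappa_n$.

## Appendix 1: Proof of Lemma 2

The lemma is an instance of the equal variable principle for symmetric inequalities (see Cîrtoaje 2007). We give a direct proof.

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $W$, let $N=\sum_i\sigma_i^2$, and define
$$h(u)=u\Big(\frac{N-u^2}{n-1}\Big)^{(n-1)/2}.$$
By AM–GM applied to $\sigma_1^2,\dots,\sigma_{n-1}^2$, we have $h(0)=0\le|\det W|\le h(\sigma_n)$. So $h(\mu)=|\det W|$ for some $\mu\in[0,\sigma_n]$. Put
$$r=\sqrt{\frac{N-\mu^2}{n-1}},\qquad m=\operatorname{sgn}(\det W)\,\mu.$$
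Then $r\ge\sigma_n\ge\mu=|m|$, and the two equalities of the lemma hold. We claim that
$$\sum_i\sigma_i\le(n-1)r+\mu.\tag{13}$$
If $\mu=0$, then $\sigma_n=0$ and (13) follows from the Cauchy–Schwarz inequality. That inequality also gives (13) if $\mu=r$.

Suppose that $0<\mu<r$. Let $\theta$ be the mean of $t$ over $[\mu,r]$ with weight $(r-t)/t$, and define
$$g(u)=\int_r^u\frac{(t-r)(t-\theta)}t\,dt=\frac{u^2}2-(r+\theta)u+r\theta\ln u+\text{const}.$$
The choice of $\theta$ gives $g(\mu)=g(r)=0$. The function $g$ increases on $[\mu,\theta]$, decreases on $[\theta,r]$ and increases beyond $r$. It is therefore nonnegative on $[\mu,\infty)$, which contains every $\sigma_i$. The lists $(\sigma_1,\dots,\sigma_n)$ and $(r,\dots,r,\mu)$ have the same sum of squares and the same product, so
$$0\le\sum_ig(\sigma_i)-(n-1)g(r)-g(\mu)=(r+\theta)\Big((n-1)r+\mu-\sum_i\sigma_i\Big).$$
This proves (13). Since $\sigma_n\ge\mu$, we also have
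$$\sum_i\sigma_i-2\sigma_n\le(n-1)r-\mu.\tag{14}$$
By Lemma 1, the left sides of (13) and (14) are $\omega(W)$ and $\omega^-(W)$ if $\det W\ge0$, and the same two numbers in the opposite order if $\det W<0$. In both cases the two inequalities of the lemma follow. □

## Appendix 2: Proof of Lemma 7

We use a midpoint version of the iteration of Kohn and Strang (1986). Put $U_0=\omega$ and
$$U_{j+1}(W)=\sup_{\operatorname{rank}H\le1}\Big(\tfrac12U_j(W+H)+\tfrac12U_j(W-H)-\tfrac12\|H\|_F^2\Big).$$
Taking $H=0$ shows that $U_{j+1}\ge U_j$. By induction, each $U_j$ is convex, being a supremum of convex functions. Induction also gives $U_j\le\bar U$, because $\bar U$ satisfies (12). The limit $U$ is thus a finite convex function between $\omega$ and $\bar U$, and it satisfies (12).

Convolve $U$ with a smooth probability density of compact support. The result is smooth and convex, and it still satisfies (12). Its Hessian at any point is therefore a positive semidefinite quadratic form $q$ with $q(H)\le\|H\|_F^2$ for all $H$ of rank one.

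For a general $H$, take a singular value decomposition $H=\sum_i\sigma_iu_iv_i^\top$. Since $\sqrt q$ is a seminorm,
$$\sqrt{q(H)}\le\sum_i\sigma_i\sqrt{q(u_iv_i^\top)}\le\|H\|_{\rm tr}.$$
So the convolution is 1-smooth in the trace norm. As the support of the density shrinks to the origin, the convolutions converge pointwise to the continuous function $U$. The smoothness inequality passes to the limit. □
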